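\documentclass[11pt,letterpaper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{xspace}
\usepackage{algorithm}
\usepackage{algpseudocode}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{fact}[theorem]{Fact}

\newcommand{\kzC}{\textsc{$(k,z)$-Clustering}\xspace}
\newcommand{\kMeans}{\textsc{$k$-Means}\xspace}
\newcommand{\kMedian}{\textsc{$k$-Median}\xspace}
\newcommand{\calH}{\mathcal{H}}
\newcommand{\calK}{\mathcal{K}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\DeclareMathOperator{\poly}{poly}
\DeclareMathOperator{\polylog}{polylog}
\DeclareMathOperator{\cost}{cost}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\sens}{sens}

\begin{document}

\title{Kernel-Oblivious Coresets for Clustering}
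\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A coreset for kernel \kMeans is normally built for one kernel, although the kernel is often the very thing being tuned. We show that the coreset can be built before the kernel is chosen.

Our main result is a single weighted subset that preserves all clustering costs under every kernel whose distances are ordered like a given dissimilarity. This covers the Gaussian, exponential and Mat\'ern kernels, at all bandwidths and in all mixtures. The subset has size $\tilde O(\min\{k^{3/2}\epsilon^{-2},k\epsilon^{-4}\}\log n)$, and is found with $\tilde O(nk)$ comparisons and no kernel evaluations. This size is optimal up to $\polylog(k\epsilon^{-1}\log n)$ factors, already for Gaussian kernels. Not knowing the kernel thus costs a factor of $\log n$.

We also determine how far this phenomenon extends in $\R^d$. If the kernel may first apply an arbitrary linear map, as in metric learning, the optimal dependence on the dimension is $d^{\Theta(k)}$, regardless of the spread of the data. For all translation-invariant kernels it is superpolynomial already for $k=3$. Finally, we give a streaming algorithm that supports deletions and serves all isotropic kernels at once.
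\end{abstract}

\section{Introduction}

Kernel \kMeans clusters a dataset after mapping it into a Hilbert space, and can therefore find clusters that no hyperplane separates. Formally, a \emph{kernel} on an $n$-point dataset $X$ is a function $K(x,y)=\langle\varphi(x),\varphi(y)\rangle$, where the \emph{feature map} $\varphi$ takes values in a Hilbert space $\calH$. For $z\ge1$, kernel \kzC asks for a set $C\subseteq\calH$ of at most $k$ centers that minimizes
\[
  \cost_z^\varphi(X,C):=\sum_{x\in X}\dist(\varphi(x),C)^z .
\]
The cases $z=2$ and $z=1$ are kernel \kMeans and kernel \kMedian. Jiang, Krauthgamer, Lou and Zhang~\cite{JKLZ} showed that every kernel admits an \emph{$\epsilon$-coreset} of size $\poly(k\epsilon^{-1})$, that is, a weighted subset that preserves the cost of every $C$ within a factor of $1\pm\epsilon$. They compute it with $\tilde O(nk)$ kernel evaluations, where $\tilde O(f)$ stands for $O(f\polylog f)$.

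\paragraph{The kernel is rarely known in advance.}
One usually starts from a natural dissimilarity between data points, and searches for a good way to turn it into a kernel. Even the bandwidth of a Gaussian kernel must be tuned; in the experiments of~\cite{JKLZ} it ranges from $50$ to $200000$, depending on the dataset. This choice changes which points matter. A few remote points can dominate the cost at a large bandwidth and be negligible at a small one. Each candidate kernel therefore requires a new coreset and a new pass over the data, which is impossible if the data was streamed and discarded.

\paragraph{Our approach.}
We look for one subset, with one set of weights, that is a coreset for an entire family of kernels. Write $\dist_K(x,y):=\|\varphi(x)-\varphi(y)\|$. Let $b:X\times X\to\R_{\ge0}$ be a \emph{dissimilarity}, meaning a symmetric function with $b(x,x)=0$. It need not be a metric. We call $K$ \emph{$b$-monotone} if
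\begin{equation}\label{eqn:monotone}
  \dist_K(x,y)=\rho(b(x,y))\qquad\text{for some nondecreasing function }\rho .
\end{equation}
Every kernel $f(b(x,y))$ with $f$ nonincreasing is of this kind. When $b$ is the Euclidean distance, examples are the Gaussian, exponential, Mat\'ern and rational quadratic kernels with all values of their parameters, and all their sums and products. Further examples are the linear kernel and, on unit vectors, the polynomial kernels $(\langle x,y\rangle+c)^q$ with $c\ge1$ and any degree $q$.

\subsection{Our Results}

Throughout, $z\ge1$ is a constant. For a single kernel the problem is Euclidean, and the optimal coreset size is now known~\cite{CLSS22,CLSSS22,HLW24,HHLX26} to equal, up to $\polylog(k/\epsilon)$ factors,
\[
  s_z(k,\epsilon):=k\epsilon^{-2}\cdot\min\{k^{z/(z+2)},\ \epsilon^{-z}\}.
\]
We show that serving all monotone kernels at once multiplies this size by $\log n$.

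\begin{theorem}[Informal version of Theorems~\ref{thm:main} and~\ref{thm:lower}]\label{thm:informal}
In time $\tilde O(nk)$, and using only comparisons between values of $b$, one can construct a weighted subset of size $\tilde O(s_z(k,\epsilon)\log n)$ that with probability at least $0.9$ is an $\epsilon$-coreset for all $b$-monotone kernels. For $k\ge2$, size $s_z(k,\epsilon)\log n/\polylog(k/\epsilon)$ is necessary, even if only the bandwidth of a Gaussian kernel is unknown.
\end{theorem}

\paragraph{Learning the metric as well.}
In feature weighting and metric learning, the dissimilarity itself is unknown. Call a kernel on $\R^d$ \emph{elliptical} if $\dist_K(x,y)=\rho(\|A(x-y)\|)$ for all $x,y\in\R^d$, where $A$ is any $d\times d$ matrix and $\rho$ is nondecreasing. Call it \emph{isotropic} if $A=I$. Elliptical kernels include Gaussians of every covariance, and the linear kernels that give all Mahalanobis distances.

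\begin{theorem}[Informal version of Theorems~\ref{thm:elliptical} and~\ref{thm:limits}]\label{thm:informal2}
Every $n$-point dataset in $\R^d$ has an $\epsilon$-coreset for all elliptical kernels of size $(2k)^{O(k^2)}d^{O(k)}\poly(\epsilon^{-1}\log n)$, and size $\binom dk$ can be necessary. For all translation-invariant kernels, no bound $\poly(d,\log n)$ is possible, even when $k=3$ and $X\subseteq\{0,1\}^d$.
\end{theorem}

The exponent of $d$ is thus determined up to a constant factor. We do not know whether the factor $(2k)^{O(k^2)}$ is needed.

\paragraph{Comparison to previous coresets.}
We are not aware of an earlier clustering coreset with relative error that holds for all Gaussian bandwidths. The closest results vary the objective and keep the geometry fixed. The one-shot coresets of Bachem, Lucic and Lattanzi~\cite{BLL18} handle a bounded range of exponents $z$ in $\R^d$ with size $\tilde O(dk^2\epsilon^{-2}\log n)$. The simultaneous coresets of~\cite{BJKW19} handle all ordered objectives, with size exponential in $d$. Theorem~\ref{thm:informal} also gives one-shot coresets that do not depend on $d$. Indeed, the power $z'/z\le 1$ of a Hilbert distance is a Hilbert distance~\cite{Sch38}, so our coreset for the exponent $z$ is automatically one for every $0<z'\le z$.

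The setting of Theorem~\ref{thm:informal2} contains clustering by $k$ parallel flats of any dimension and direction. For arbitrary flats, small coresets do not exist in general~\cite{Har04}, and known constructions assume integer coordinates of bounded size~\cite{VX12,TWZBF22}. Our bound needs no such assumption.

\paragraph{Technical overview.}
We first split $X$ into $O(\log n)$ layers by the successive sampling of Mettu and Plaxton~\cite{MP04}. This procedure only compares distances, and we analyze it through an event that does not mention the kernel. We then sample each layer, and need uniform convergence over all centers and all kernels. The key point is that on $M$ points, a monotone kernel is described to the precision we need by $O(\theta^{-2}\log M)$ bits, where $\theta$ is the accuracy. This is also the cost of describing one center, so \emph{the unknown kernel counts as one more center}. The rest is a short version of the chaining analysis for one Euclidean space~\cite{CLSS22,CLSSS22,HLW24}. From those works we take the ideas of subtracting the cost of a cluster's anchor and of using different nets for near and far clusters.

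For elliptical kernels, the task is to count the points $x$ for which some linear function places all other points near $k$ values and places $x$ far from them. If ``near'' meant ``equal'', the polynomial method (as in~\cite{ABS91}) would give about $d^k$. But the polynomials are arbitrarily ill-conditioned when the $k$ values have very different scales. We use the Diophantine decomposition of Frank and Tardos~\cite{FT87} to round each function to one that is exactly $k$-valued off $x$. A determinant argument then shows that all the rounded functions together still span only $O_k(d)$ dimensions.

\paragraph{Clustering with a kernel chosen later.}
The approximation scheme of~\cite{JKLZ} runs on a weighted set of $m$ points in time $\tilde O(mk)+k^{\poly(k/\epsilon)}$. Running it on our coreset gives the next corollary. Since the coreset is valid for all monotone kernels, they may be chosen adaptively.

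\begin{corollary}
After $\tilde O(nk)$ preprocessing time, given oracle access to any $b$-monotone kernel, one can compute $(1+\epsilon)$-approximate centers for kernel \kMeans, with constant probability, in time $\poly(k\epsilon^{-1})\cdot\tilde O(\log n)+k^{\poly(k/\epsilon)}$.
\end{corollary}

\paragraph{Streaming algorithms.}
The streaming algorithm of~\cite{JKLZ} needs the kernel in advance and allows only insertions. For isotropic kernels we remove both restrictions; the proof is in Section~\ref{sec:stream}.

\begin{theorem}[Dynamic streams]\label{thm:stream}
There is a one-pass algorithm that reads insertions and deletions defining a set $X\subseteq\{1,\dots,\Delta\}^d$, uses $\poly(k\epsilon^{-1}d\log\Delta)$ space and update time, and with probability at least $0.9$ outputs an $\epsilon$-coreset of $X$ for all isotropic kernels.
\end{theorem}

\subsection{Comparison to Other Approaches}

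Uniform sampling is oblivious to the kernel, but it misses small clusters and outliers. It gives coresets in our sense only under assumptions on the input, such as the balance, separation and bounded kurtosis used by Carmel and Krauthgamer~\cite{CK26}. These assumptions depend on the kernel.

Random Fourier features~\cite{RR07,CP17} and Nystr\"om approximation~\cite{MM17} reduce the dimension of the feature space, but the features or landmarks are drawn for one kernel. One could repeat such a method, or a coreset construction, over a grid of bandwidths. The grid grows with the spread of the data, and gives no guarantee for mixtures of kernels.

Clustering from comparisons has been studied for one fixed metric, for instance in~\cite{GRS24}, where the aim is a constant-factor approximation. We instead preserve every cost, within $1\pm\epsilon$, in every Hilbert geometry that agrees with the comparisons.

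\section{Preliminaries}

\paragraph{Notations.}
A dataset is a multiset of $n\ge2$ points, whose copies are treated as different elements. In the cost of a weighted subset $S$, each term is multiplied by its nonnegative weight. The size of $S$ is its number of distinct points. We write $f\lesssim g$ for $f=O(g)$, and hidden constants depend only on $z$. For a random variable $Z$, let $\|Z\|_{L_q}:=(\E|Z|^q)^{1/q}$. The vector $\xi$ consists of independent uniform signs.

\paragraph{Data model.}
In Section~\ref{sec:main}, the algorithm accesses the data only by asking whether $b(x,y)\le b(x',y')$, at unit cost. In Theorem~\ref{thm:elliptical} it reads coordinates, in the real RAM model.

\paragraph{$\epsilon$-Coresets for a family of kernels.}
A \emph{query} for a family $\calK$ consists of a kernel $K\in\calK$, a feature map $\varphi$ of $K$ into any Hilbert space $\calH$, and a set $C\subseteq\calH$ with $1\le|C|\le k$. A weighted subset $S\subseteq X$ is an \emph{$\epsilon$-coreset for $\calK$} if every query satisfies
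\[
  \cost_z^\varphi(S,C)\in(1\pm\epsilon)\cdot\cost_z^\varphi(X,C).
\]
We usually abbreviate $\cost_z^\varphi$ to $\cost$. To \emph{scale} a query is to multiply $\varphi$ and $C$ by a positive number. This preserves monotonicity and relative errors.

\paragraph{Uniform convergence.}
We use two standard facts; see~\cite[Chapters 6 and 11]{LT91}.

\begin{fact}[Symmetrization]\label{fact:sym}
Let $x_1,x_2,\dots$ be finitely many independent random points, and let $f=(f_1,f_2,\dots)$ range over a bounded family of tuples of functions. For every $q\ge1$,
\[
  \Big\|\sup_f\Big|\sum_s\big(f_s(x_s)-\E f_s(x_s)\big)\Big|\Big\|_{L_q}
  \le2\,\Big\|\sup_f\Big|\sum_s\xi_sf_s(x_s)\Big|\Big\|_{L_q}.
\]
\end{fact}

\begin{fact}[Chaining]\label{fact:chain}
Let $M\ge2$, and let $\mathcal V$ be a set of vectors of Euclidean norm $O(\nu)$ in dimension at most $M$. Suppose that for every $\gamma\in[1/M,1/2]$ it can be divided into at most $\exp(E/\gamma^2)$ classes of diameter $O(\gamma\nu)$. Then for every $q\ge1$,
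\[
  \Big\|\sup_{v\in\mathcal V}|\langle\xi,v\rangle|\Big\|_{L_q}\lesssim\nu\sqrt{E+q}\,\log M .
\]
\end{fact}

\begin{proof}
Telescope $v$ through representatives of its classes for $\gamma=2^{-i}\ge1/M$. The $i$-th increment has norm $O(2^{-i}\nu)$ and takes $\exp(O(4^iE))$ values. By the subgaussian maximal inequality it contributes $O(2^{-i}\nu\sqrt{4^iE+q})$. The remainder has norm $O(\nu/M)$, and contributes $O(\nu)$ by Cauchy--Schwarz.
\end{proof}

\section{Coresets for All Monotone Kernels}\label{sec:main}

\begin{theorem}\label{thm:main}
Given an $n$-point dataset $X$, comparison access to a dissimilarity $b$, an integer $k\ge1$ and $0<\epsilon<1$, one can construct in time $\tilde O(nk)$ a weighted subset $S\subseteq X$ of size
\[
  O\big(s_z(k,\epsilon)\cdot\log n\cdot\log^4(2k\epsilon^{-1}\log_2 n)\big)
\]
that with probability at least $0.9$ is an $\epsilon$-coreset for the family of all $b$-monotone kernels.
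\end{theorem}

The proof has three steps. We build layers that suit every monotone kernel (Lemma~\ref{lem:layers}). We then count the essentially different queries on a small set (Lemma~\ref{lem:labels} and Corollary~\ref{cor:classes}). Finally, we use this count to sample one layer (Lemma~\ref{lem:one_layer}). Let $h:=\lfloor\log_2n\rfloor+1$.

\begin{lemma}\label{lem:layers}
In time $\tilde O(nk)$ one can partition $X$ into at most $h$ layers $L_i$, each with a radius $r_i$ that is a value of $b$, such that:
\begin{enumerate}
\item Each $L_i$ is partitioned into at most $4k$ clusters. Every cluster has an anchor $a\in X$ with $b(x,a)\le r_i$ for all its points $x$.
\item With probability at least $0.95$, every $b$-monotone query, with $\rho$ as in~\eqref{eqn:monotone}, satisfies
\[
  \sum_i|L_i|\,\rho(r_i)^z\le2^{z+2}\cost(X,C).
\]
\end{enumerate}
\end{lemma}

\begin{proof}
Let $U_i$ be the set of points outside the first $i-1$ layers. A \emph{trial} draws $4k$ independent uniform anchors from $U_i$ and assigns each point to an anchor that minimizes $b$. It selects the $\lceil|U_i|/2\rceil$ points with the smallest dissimilarity to their anchors, and its radius is the largest of these values. Run $\lceil\log_2(20h)\rceil$ trials, and let the one with the smallest radius define $L_i$, its clusters and $r_i$. The sets $U_i$ halve in size, which gives the number of layers and the running time.

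Call a set an \emph{$r$-clique} if $b\le r$ on all its pairs. Let $r_i^*$ be the least $r\ge0$ for which $k$ such cliques cover more than $3/4$ of $U_i$, and fix $k$ disjoint cliques that attain it. A clique that holds a fraction $p$ of $U_i$ receives no anchor with probability $(1-p)^{4k}$, and $p(1-p)^{4k}\le1/(4ek)$. By Markov's inequality, with probability at least $1/2$ the cliques without an anchor hold at most $1/4$ of $U_i$. In that case the radius of the trial is at most $r_i^*$. Hence, with probability at least $0.95$, we have $r_i\le r_i^*$ for all $i$. This event does not depend on a kernel, and we assume it holds.

Fix a query and $\tau\ge0$. Let $i$ be the first index with $\rho(r_i)>2\tau$, if there is one. Two points within distance $\tau$ of the same center have kernel distance less than $\rho(r_i)$, so their dissimilarity is less than $r_i\le r_i^*$. By the minimality of $r_i^*$, at most $3/4$ of $U_i$ lies within distance $\tau$ of $C$. All layers $L_j$ with $\rho(r_j)>2\tau$ are contained in $U_i$, so
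\[
  \sum_{j:\ \rho(r_j)/2>\tau}|L_j|\le4\,\big|\{x\in X:\dist(\varphi(x),C)>\tau\}\big| .
\]
Integrating against $z\tau^{z-1}\,d\tau$ proves the second item.
\end{proof}

In the next two statements, $Y$ is a set of at most $M$ points, where $M\ge2$, and kernels only need to be $b$-monotone on $Y$. A \emph{configuration} consists of such a kernel, a feature map $\varphi$, and a list of at most $k$ pairs $(a_i,c_i)\in Y\times\calH$ with $\|c_i\|\le3$. For a configuration, put
\[
  u_{i,x}:=\varphi(x)-\varphi(a_i),\qquad B_i:=\{x\in Y:\|u_{i,x}\|<3\}.
\]

\begin{lemma}\label{lem:labels}
For $0<\theta\le1/2$, the configurations can be divided into $M^{O(k/\theta^2)}$ classes with the following property. Two configurations in one class have the same points $a_i$ and sets $B_i$. Moreover, for all $i$ and $x\in B_i$, their values of $\|u_{i,x}\|^2$ and of $\langle u_{i,x},c_i\rangle$ differ by $O(\theta)$.
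\end{lemma}

\begin{proof}
We classify configurations by a short record. Let $G:=\lceil\theta^{-2}\rceil$, and record the table of integers $\lfloor G\cdot\min\{\dist_K(x,y)^2,36\}\rfloor$ for $x,y\in Y$. The entries are a nondecreasing function of $b(x,y)$, so the table is determined by $36G$ thresholds. Hence there are at most $(M^2+1)^{36G}$ tables. Record also the points $a_i$. This determines the sets $B_i$. For $x,y\in B_i$, it also determines
\[
  \langle u_{i,x},u_{i,y}\rangle=\tfrac12\big(\dist_K(x,a_i)^2+\dist_K(y,a_i)^2-\dist_K(x,y)^2\big)
\]
up to $O(\theta^2)$, because the three distances are less than $6$.

Next approximate each $c_i$ by the perceptron argument, a standard way to cover linear functions~\cite{Zha02}. Start from $c'=0$. While some $y\in B_i$ has $|\langle u_{i,y},c_i-c'\rangle|>9\theta$, add $\pm\theta u_{i,y}$ to $c'$, with the sign of that inner product. A step decreases $\|c_i-c'\|^2$ by more than $18\theta^2-9\theta^2$, so there are at most $\theta^{-2}$ steps. Record their points and signs, for which there are at most $(2M+1)^G$ possibilities.

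For $x\in B_i$, the value $\langle u_{i,x},c_i\rangle$ is within $9\theta$ of $\langle u_{i,x},c'\rangle$. The latter is $\theta$ times a signed sum of at most $\theta^{-2}$ inner products, each determined up to $O(\theta^2)$. So it is determined up to $O(\theta)$.
\end{proof}

\begin{corollary}\label{cor:classes}
Let $0<\theta,\tau\le1/2$, and for a query put $\delta(x):=\min\{\dist(\varphi(x),C),1\}$. The queries can be divided into $\exp(O(k\theta^{-2}\log(1/\tau)\log M))$ classes, so that any two queries in one class satisfy
\[
  \forall x\in Y,\qquad|\delta(x)-\delta'(x)|\le O(\theta)\cdot\max\{\delta(x),\delta'(x)\}+\tau .
\]
\end{corollary}

\begin{proof}
We first determine $\delta^2$ up to $O(\theta)$. Discard the centers at distance more than $1$ from $\varphi(Y)$, as they do not affect $\delta$. Write each other center as $\varphi(a_i)+c_i$ with $a_i\in Y$ and $\|c_i\|\le1$. Record the class of this configuration, and each $\|c_i\|^2$ up to $\theta$. A point outside $B_i$ is at distance at least $2$ from the $i$-th center. A point $x\in B_i$ has squared distance $\|u_{i,x}\|^2-2\langle u_{i,x},c_i\rangle+\|c_i\|^2$ from it. So the record determines $\delta^2$ up to $O(\theta)$.

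Now make such a record for the query scaled by $1/r$, for every power of two $r\in(\tau,1]$. Consider two queries with the same records, and let $\mu:=\max\{\delta(x),\delta'(x)\}$. If $\mu\le\tau$ we are done. Otherwise, the scale with $\mu\le r<2\mu$ gives $|\delta(x)^2-\delta'(x)^2|\lesssim\theta r^2$. Dividing by $\delta(x)+\delta'(x)\ge\mu$ finishes the proof.
\end{proof}

\begin{lemma}\label{lem:one_layer}
Let $L$ be a layer with $N$ points, radius $r$, nonempty clusters $P_j$ and anchors $a_j$. Let $\Lambda\ge\ln(4k/\epsilon)$ and $m:=\lceil s_z(k,\epsilon)\Lambda^4\rceil$. Form $S_L$ by drawing, from each $P_j$,
\[
  m_j:=\lceil m(|P_j|/N+1/k)\rceil
\]
independent uniform samples, each of weight $|P_j|/m_j$. With probability at least $1-e^{-\Lambda}$, every $b$-monotone query satisfies
\[
  |\cost(S_L,C)-\cost(L,C)|\lesssim\epsilon\big(\cost(L,C)+N\rho(r)^z\big).
\]
\end{lemma}

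\begin{proof}
The sample preserves the weight of each cluster. If $\rho(r)=0$, each cluster is a single point in $\calH$ and there is no error. Otherwise, scale the query so that $\rho(r)=1$. Every point is then within distance $1$ of its anchor. Define
\[
  R_j:=\dist(\varphi(a_j),C),\qquad
  g(x):=\dist(\varphi(x),C)^z-R_j^z\ \ \text{for }x\in P_j,\qquad
  V:=\cost(L,C)+N .
\]
Since $R_j+1\le\dist(\varphi(x),C)+2$ for $x\in P_j$,
\begin{equation}\label{eqn:V}
  \sum_j|P_j|(R_j+1)^z\lesssim V .
\end{equation}
Denote the samples by $x_s$ and their weights by $w_s$. The terms $R_j^z$ cancel, so the error equals $\sum_sw_sg(x_s)-\E\sum_sw_sg(x_s)$. We will show that for every fixed sample,
\begin{equation}\label{eqn:goal}
  \Big\|\sup_{\text{queries}}\frac1V\Big|\sum_s\xi_sw_sg(x_s)\Big|\Big\|_{L_\Lambda}\lesssim\epsilon .
\end{equation}
The lemma then follows from Fact~\ref{fact:sym} and Markov's inequality for the $\Lambda$-th moment.

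Let $Y$ consist of the samples and the anchors. Together they number at most $M:=13m$, and $\log M\lesssim\Lambda$. Put $R_*:=\min\{k^{1/(z+2)},1/\epsilon\}$, so that $m\ge kR_*^z\epsilon^{-2}\Lambda^4$. For a given query, call cluster $j$ \emph{near} if $R_j<6R_*$ and \emph{far} otherwise. We split the sum in~\eqref{eqn:goal} accordingly.

\emph{Near clusters.} Fix a power of two $R\in[1,7R_*]$. Let $J$ be the set of near clusters with $R\le R_j+1<2R$, and let $N_J:=\sum_{j\in J}|P_j|$. Only queries with $J\ne\emptyset$ matter. By~\eqref{eqn:V} and $V\ge N$, we have $V\gtrsim\sqrt{NN_JR^z}$. So the contribution of $J$ is $O(|\langle\xi,v\rangle|)$, where
\[
  v_s:=\frac{w_sg(x_s)}{\sqrt{NN_JR^z}}\quad\text{for samples from clusters in }J,\qquad v_s:=0\quad\text{otherwise}.
\]
Since $w_s\le N/m$, these samples have $\sum_sw_s^2\le NN_J/m$. Their distances to $C$, and those of their anchors, are less than $2R$, so $|g(x_s)|\lesssim R^{z-1}$. Therefore $\|v\|\lesssim\nu:=R^{z/2-1}/\sqrt m$.

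Given $\gamma\in[1/M,1/2]$, classify the queries by the set $J$, which has at most $2^{4k}$ values. Refine the classes by Corollary~\ref{cor:classes}, applied to the query scaled by $1/(2R)$ with $\theta=\tau=\gamma/R$. Within a class, the relevant distances vary by $O(\gamma)$. Hence $g(x_s)$ varies by $O(\gamma R^{z-1})$, and $v$ varies by $O(\gamma\nu)$ in norm. Fact~\ref{fact:chain} applies with $E\lesssim kR^2\Lambda^2$ and gives the bound $O(R^{z/2}\Lambda^2\sqrt{k/m})$. The sum over $R$ is geometric, and totals
\[
  O\big(R_*^{z/2}\Lambda^2\sqrt{k/m}\big)=O(\epsilon).
\]

\emph{Far clusters.} We treat each cluster separately. Let
\[
  Z_j:=\sup\ \frac1{m_j}\Big|\sum_{s\text{ drawn from }P_j}\xi_s\,\frac{g(x_s)}{R_j^{z-1}}\Big| ,
\]
where the supremum is over the queries for which $j$ is far. By~\eqref{eqn:V}, the far clusters contribute at most
\begin{equation}\label{eqn:far}
  \frac1V\sum_{j\text{ far}}|P_j|R_j^{z-1}Z_j\lesssim\frac{\max_jZ_j}{R_*}.
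\end{equation}
Fix $j$ and write $R:=R_j\ge6$. A center at distance more than $R+2$ from $\varphi(a_j)$ is not nearest to any point of $P_j$. Write each other center as $\varphi(a_j)+Rc_i$, and put $\beta_i:=R(\|c_i\|^2-1)$. Then $\|c_i\|\le3$ and $\beta_i\in[0,5]$. For $x\in P_j$ and $u_x:=\varphi(x)-\varphi(a_j)$, we have
\begin{align*}
  \psi(x)&:=\frac{\dist(\varphi(x),C)^2-R^2}{R}
  =\min_i\Big\{\frac{\|u_x\|^2}{R}-2\langle u_x,c_i\rangle+\beta_i\Big\}\in[-3,3],\\
  \frac{g(x)}{R^{z-1}}&=\int_0^{\psi(x)}\frac z2\Big(1+\frac tR\Big)^{z/2-1}dt .
\end{align*}
The integral is a bounded Lipschitz function of $(\psi(x),1/R)\in[-3,3]\times[0,1/6]$. Classify the queries by Lemma~\ref{lem:labels}, applied to the pairs $(a_j,c_i)$ with $\theta=\gamma$, and by the numbers $1/R$ and $\beta_i$ up to $\gamma$. There are $M^{O(k/\gamma^2)}$ classes, and within a class each $g(x_s)/R^{z-1}$ varies by $O(\gamma)$. Fact~\ref{fact:chain}, with $\nu=m_j^{-1/2}\le\sqrt{k/m}$ and $E\lesssim k\Lambda$, and the trivial bound $Z_j\lesssim1$ give
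\[
  \|Z_j\|_{L_\Lambda}\lesssim\min\{1,\ k\Lambda^2/\sqrt m\}\le\epsilon R_* .
\]
The last step uses the first term if $R_*=1/\epsilon$, and the second if $R_*^{z+2}=k$. There are at most $4k\le e^\Lambda$ clusters, so $\|\max_jZ_j\|_{L_\Lambda}\le e\max_j\|Z_j\|_{L_\Lambda}$. Thus~\eqref{eqn:far} has $L_\Lambda$ norm $O(\epsilon)$, which proves~\eqref{eqn:goal}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Apply Lemma~\ref{lem:one_layer} with $\Lambda:=\ln(20kh/\epsilon)$ to every layer, and let $S$ be the union of the samples. With probability at least $0.9$, the conclusion of Lemma~\ref{lem:layers} holds, and so does that of Lemma~\ref{lem:one_layer} in every layer. Then every query satisfies
\[
  |\cost(S,C)-\cost(X,C)|\lesssim\epsilon\sum_i\big(\cost(L_i,C)+|L_i|\rho(r_i)^z\big)\lesssim\epsilon\cost(X,C).
\]
It remains to divide $\epsilon$ by a constant. There are at most $9mh$ samples. If this bound exceeds $n$ we output $X$ itself, so the time is $\tilde O(nk)$.
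\end{proof}

\subsection{Description of the Coreset Construction Algorithm}

Algorithm~\ref{alg:main} collects the steps above. The values of $b$ are only compared with one another, and the weights depend only on the sizes of the clusters.

\begin{algorithm}[ht]
\caption{Constructing an $O(\epsilon)$-coreset for all $b$-monotone kernels}\label{alg:main}
\begin{algorithmic}[1]
\State let $U\gets X$, $S\gets\emptyset$ and $m\gets\lceil s_z(k,\epsilon)\ln^4(20kh/\epsilon)\rceil$
\While{$U\neq\emptyset$}
  \State draw $\lceil\log_2(20h)\rceil$ lists of $4k$ uniform anchors from $U$
  \State keep the list that covers $\lceil|U|/2\rceil$ points of $U$ with the smallest radius under $b$
  \State let $L$ be these points, and split $L$ into clusters $P_j$ by closest anchor
  \State add to $S$, from each $P_j$, $m_j=\lceil m(|P_j|/|L|+1/k)\rceil$ uniform samples of weight $|P_j|/m_j$
  \State let $U\gets U\setminus L$
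\EndWhile
\State \Return $S$
\end{algorithmic}
\end{algorithm}

\section{A Matching Lower Bound for Gaussian Kernels}

\begin{theorem}\label{thm:lower}
There is a constant $c=c(z)$ such that for all $k\ge2$, $0<\epsilon\le1/5$ and $n\ge(k/\epsilon)^c$, some Euclidean dataset of at most $n$ points has the following property. Every $\epsilon$-coreset for the kernels $\exp(-\|x-y\|^2/\sigma^2)$, $\sigma>0$, has size at least $s_z(k,\epsilon)\log n/\polylog(k/\epsilon)$.
\end{theorem}

We nest many copies of a hard Euclidean instance, each smaller and heavier than the last. A suitable bandwidth then examines one copy at a time. We use the following bound of Hu, Huang, Li and Xu, which builds on~\cite{CLSS22,HLW24}. The number of points in $P$ is read from their construction.

\begin{theorem}[{\cite[Theorem 1.2 and Section 2]{HHLX26}}]\label{thm:euclidean}
For all $k\ge1$ and $0<\epsilon<1$ there is an unweighted set $P$ of $\poly(k/\epsilon)$ points in Euclidean space, such that every $\epsilon$-coreset of $P$ for Euclidean \kzC has size at least $s_z(k,\epsilon)/\polylog(2k/\epsilon)$.
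\end{theorem}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Take $P$ from Theorem~\ref{thm:euclidean} with parameters $k-1$ and $4\epsilon$. Let $p:=|P|$, and let $s$ be the lower bound on its coreset size.

Finitely many center sets witness this bound. To see this, fix a center set $C_0$ disjoint from $P$. The weight vectors with support smaller than $s$ that are $4\epsilon$-accurate on $C_0$ form a compact set. Each of them fails on some center set, and failure is an open condition. A finite subcover, together with $C_0$, gives a family $\mathcal C$ such that every weight vector that is $4\epsilon$-accurate on $\mathcal C$ has support at least $s$. No vector fails on a center set of cost zero, so we may assume $\cost(P,C)>0$ for all $C\in\mathcal C$. Translate $P$ and $\mathcal C$ so that $\|x\|>\dist(x,C)$ for all $x\in P$ and $C\in\mathcal C$.

Let $u_0:=\sqrt{\epsilon/z}$ and $B:=\lceil24p/(\epsilon u_0^z)\rceil$. Let $H$ be the largest integer with $2pB^H\le n$, so that $H\gtrsim\log n/\log(k/\epsilon)$. For $i=1,\dots,H$, \emph{level $i$} of the dataset $X$ consists of $B^i$ copies of every point of $\lambda^iP$. Here $\lambda>0$ is sufficiently small in terms of all the preceding parameters; in particular, the levels are disjoint.

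Let $S$ be an $\epsilon$-coreset of $X$ for all Gaussian kernels. We use only centers that are images of Euclidean points. Up to the common factor $2^{z/2}$, a point at Euclidean distance $u\sigma$ from these points costs $\ell(u):=(1-e^{-u^2})^{z/2}$. Note that $\ell(u)\le\min\{1,u^z\}$, and that $\ell(u)\ge(1-\epsilon)u^z$ for $u\le u_0$.

We first bound the weights of $S$. Use the single center $0$ and $\sigma=\lambda^{i+1/2}$. For small $\lambda$, every point in the first $i$ levels costs between $1/2$ and $1$, and the later levels of $X$ cost at most $1$ in total. So the cost of $X$ is at most $3pB^i$, and
\begin{equation}\label{eqn:weights}
  \text{the weight of $S$ on the first $i$ levels is at most }12pB^i .
\end{equation}

Now fix $i$. Let $S_i$ be the part of $S$ on level $i$, viewed as a subset of $P$, with its weights divided by $B^i$. For $C\in\mathcal C$ let $\mu:=\max_{x\in P}\dist(x,C)$. Use the centers $\lambda^iC\cup\{0\}$ and the bandwidth $\sigma=\lambda^i\mu/u_0$. In terms of Euclidean costs, put
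\[
  F:=B^i(u_0/\mu)^z\cost(P,C)\ge B^iu_0^z,\qquad F':=B^i(u_0/\mu)^z\cost(S_i,C).
\]
The center $0$ serves no point of level $i$. So this level costs between $(1-\epsilon)F$ and $F$ in $X$, and between $(1-\epsilon)F'$ and $F'$ in $S$. In both $X$ and $S$, the earlier levels cost at most $12pB^{i-1}\le\epsilon F/2$, by~\eqref{eqn:weights}. The later levels have weight at most $12pB^H$, and the cost of each of their points tends to $0$ with $\lambda$. So they too cost at most $\epsilon F/2$. The coreset property now gives
\[
  (1-\epsilon)F'\le(1+\epsilon)^2F\qquad\text{and}\qquad F'+\epsilon F\ge(1-\epsilon)^2F .
\]
Hence $F'\in(1\pm4\epsilon)F$ for all $C\in\mathcal C$. Thus every $S_i$ has at least $s$ points, and $S$ has at least $Hs$.
\end{proof}

\section{Coresets for All Elliptical Kernels}

\begin{theorem}\label{thm:elliptical}
Every $n$-point dataset $X$ in $\R^d$ has an $\epsilon$-coreset for the family of all elliptical kernels of size $(2k)^{O(k^2)}d^{O(k)}\poly(\epsilon^{-1}\log n)$. For fixed $k$ and $d$, it can be constructed in time $\tilde O(n)$ with probability at least $0.9$.
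\end{theorem}

There is no longer a common order of the distances, so we use importance sampling~\cite{LS10} instead of layers. For a family $\calK$ of elliptical kernels, define the \emph{sensitivity}
\[
  \sens(x):=\sup\frac{\dist(\varphi(x),C)^z}{\cost(X,C)},
\]
where the supremum is over the queries of positive cost. A very distant center shows that $\sens(x)\ge1/n$. We first show that sampling by sensitivity works. The main task is then to bound the sum of the sensitivities.

\begin{lemma}\label{lem:sampling}
Let $\calK$ be a family of elliptical kernels, and let $p$ be a distribution on $X$ with $p(x)\ge\sens(x)/\Gamma$ for all $x$. For some $m=\tilde O(\Gamma^2\epsilon^{-2}(d^2+k\log n))$, drawing $m$ independent samples $x_s$ from $p$, with weights $1/(mp(x_s))$, gives an $\epsilon$-coreset for $\calK$ with probability at least $0.99$.
\end{lemma}

\begin{proof}
Queries of cost zero are preserved exactly. Scale every other query to have cost $1$, so that $\delta(x):=\dist(\varphi(x),C)\le1$. Both $\delta(x)^z$ and $1/n$ are at most $\Gamma p(x)$. Fix a sample $Y$, and consider the vectors $v$ with $v_s:=\delta(x_s)^z/(mp(x_s))$. They have norm at most $\nu:=\Gamma/\sqrt m$.

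The order of the numbers $\|A(x-y)\|$ for $x,y\in Y$, including ties, is determined by the signs of at most $m^4$ linear forms in the entries of $A^{\top}A$. So there are $m^{O(d^2)}$ orders. All kernels that arise from one order are monotone on $Y$ for a common dissimilarity. For each order, apply Corollary~\ref{cor:classes} with $\theta=\gamma$ and $\tau=\gamma/n$. Within a class,
\[
  |\delta(x)^z-\delta'(x)^z|\lesssim\gamma\big(\max\{\delta(x),\delta'(x)\}^z+1/n\big)\lesssim\gamma\,\Gamma p(x).
\]
So Fact~\ref{fact:chain} applies with $E\lesssim(d^2+k\log(nm))\log m$. By Fact~\ref{fact:sym}, the largest error has expectation $O(\Gamma\sqrt{E/m}\,\log m)$. This is at most $\epsilon/100$ for the stated $m$, and Markov's inequality finishes the proof.
\end{proof}

Let $T$ be a positive integer and $Y$ a finite multiset in $\R^d$. We say that $x\in Y$ is \emph{$T$-isolated in $Y$} if there are a matrix $A$ and a partition of $Y\setminus\{x\}$ into at most $k$ groups, such that
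\[
  \|A(x-y'')\|>T\,\|A(y-y')\|
\]
whenever $y,y'$ lie in one group (possibly $y=y'$) and $y''\in Y\setminus\{x\}$. This property passes to subsets of $Y$ that contain $x$.

\begin{lemma}\label{lem:isolate}
For every $x\in X$ and every $T$, there is a set $Z_x\subseteq X$ that contains $x$, has size at most $2(2T+2)^z/\sens(x)$, and is such that $x$ is $T$-isolated in $(X\setminus Z_x)\cup\{x\}$. If $\calK$ consists of isotropic kernels, the matrix can be taken to be $I$.
\end{lemma}

\begin{proof}
Take a query in which $x$ pays at least a $\sens(x)/2$ fraction of the cost. Scale it so that $\dist(\varphi(x),C)=2T+2$, and let $A$ and $\rho$ describe its kernel. Let $Z_x$ consist of the points at distance more than $1$ from $C$. Then $|Z_x|\le\cost(X,C)\le2(2T+2)^z/\sens(x)$.

Group the other points by their nearest center. Let $y,y'$ lie in one group, and let $y''\in X\setminus Z_x$. The triangle inequality along the points $y+i(y'-y)$, for $i=0,\dots,T$, gives
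\[
  \rho(T\|A(y-y')\|)\le T\dist_K(y,y')\le2T<2T+1\le\dist_K(x,y'')=\rho(\|A(x-y'')\|).
\]
The claim follows because $\rho$ is nondecreasing.
\end{proof}

The next lemma is the core of this section.

\begin{lemma}\label{lem:few}
Let $D:=(2k+3)^k(d+1)$, $Q:=4D^2$ and $T:=8kD^kQ^{k+1}$. If every point of $Y$ is $T$-isolated in $Y$, then $|Y|\le D^k$.
\end{lemma}

\begin{proof}
Suppose not, and pass to a subset with $|Y|=D^k+1$. Let $W\subseteq\R^Y$ be the space of affine functions restricted to $Y$. It has dimension at most $d+1$ and contains the all-ones vector $\mathbf 1$.

\emph{Projecting to a line.} Fix $x\in Y$, with its matrix $A$ and its groups, and pick a point $y_j$ in each nonempty group $j$. Scale $A$ so that $\min_{y\ne x}\|A(y-x)\|=1$. For a standard Gaussian vector $\zeta$, let $w(y):=4k\langle\zeta,A(y-x)\rangle$. For each $j$, the event $|w(y_j)|<1$ has probability at most $1/(4k)$. For each $y$ in group $j$, the event $|w(y)-w(y_j)|>8k\sqrt{|Y|}/T$ has probability at most $1/(4|Y|)$, by Chebyshev's inequality. Since $\sqrt{|Y|}\le D^k$, some $w\in W$ therefore satisfies
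\[
  w(x)=0,\qquad|w(y_j)|\ge1,\qquad|w(y)-w(y_j)|\le Q^{-k-1}\quad\text{for all $j$ and all $y$ in group $j$}.
\]

\emph{Rounding.} A \emph{step vector} is a vector in $\R^Y$ that vanishes at $x$ and is constant on each group. Let $r_0$ be the step vector with values $w(y_j)$. We decompose it as in~\cite{FT87}. For $l=1,2,\dots$, as long as $\|r_{l-1}\|_\infty\ge1$, do the following. By Dirichlet's theorem on simultaneous approximation of $k$ numbers, there is an integer $1\le q\le Q^k$ such that all entries of $q\,r_{l-1}/\|r_{l-1}\|_\infty$ are within $1/Q$ of integers. Let $v_l$ be the step vector of these integers, and put
\[
  \lambda_l:=\|r_{l-1}\|_\infty/q\ge Q^{-k},\qquad r_l:=r_{l-1}-\lambda_lv_l .
\]
Then $\|v_l\|_\infty\le Q^k$ and $\|r_l\|_\infty\le\lambda_l/Q$. Zero entries stay zero, and an entry of largest magnitude becomes zero. So the process stops after $t\le k$ steps, with $\|r_t\|_\infty<1$. The step vector
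\[
  u:=r_0-r_t=\sum_{l\le t}\lambda_lv_l
\]
is nonzero on every group, because $|r_0|\ge1$ there. Moreover, for every $l\le t$,
\begin{equation}\label{eqn:close}
  \Big\|v_l-\frac1{\lambda_l}\Big(w-\sum_{i<l}\lambda_iv_i\Big)\Big\|_\infty
  =\frac{\|r_0-w-r_l\|_\infty}{\lambda_l}\le\frac2Q .
\end{equation}

\emph{The rounded vectors span few dimensions.} Carry out this construction for every $x\in Y$, setting $v_l:=0$ after the process stops. Let $U_0:=W$, and let $U_l$ be spanned by $U_{l-1}$ and the vectors $v_l$ of all points $x$. We prove by induction that $\dim U_l\le(2k+3)^l(d+1)$ for $l\le k$.

Let $a:=(2k+3)^{l-1}(d+1)$, so that $\dim U_{l-1}\le a$, and let $N:=(2k+2)a\le D=\sqrt Q/2$. It suffices to show that no $N$ of the vectors $v_l$ are linearly independent. If they were, their restrictions to some $N$ coordinates would form a nonsingular integer matrix $G$. Its entries are at most $Q^k$ in absolute value, so its singular values are at most $NQ^k<Q^{k+1/2}$. By~\eqref{eqn:close}, every $v_l$ is within $2/Q$ of $U_{l-1}$ in the maximum norm. Thus $G$ is entrywise within $2/Q$ of a matrix of rank at most $a$, and its $N-a$ smallest singular values are at most $2N/Q\le Q^{-1/2}$. This gives the contradiction
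\[
  1\le|\det G|<Q^{(k+1/2)a-(N-a)/2}=1 .
\]

\emph{The polynomial method.} For each $x$, its vector $u$ lies in $U_k$. The coordinatewise product
\[
  \prod_j\big(\mathbf 1-u/u(y_j)\big)
\]
equals $1$ at $x$ and $0$ elsewhere. After padding with factors $\mathbf 1$, it is a product of $k$ vectors from $U_k$. Such products span a space of dimension at most $(\dim U_k)^k\le D^k$. This space contains all $|Y|$ standard basis vectors, which is a contradiction.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:elliptical}]
Let $\calK$ be the family of all elliptical kernels, and take $D$ and $T$ from Lemma~\ref{lem:few}. We turn that lemma into bounds on sensitivities, in the spirit of~\cite{VX12}.

To \emph{filter} a set, insert its points one by one into a buffer. Whenever the buffer has $D^k+1$ points, discard one that is not $T$-isolated in it. Such a point exists by Lemma~\ref{lem:few}. It can be found in time that depends only on $k$ and $d$, by trying all points and partitions and deciding the resulting polynomial inequalities in $A$. At most $D^k$ points survive, and they include every point that is $T$-isolated in the whole set.

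For each power of two $M<2n$, repeat the following $O(\log n)$ times. Assign the points of $X$ independently and uniformly to $2M$ parts, filter each part, and add $1/M$ to the score of every survivor. The total score is $O(D^k\log^2n)$.

Fix $x$, take $Z_x$ from Lemma~\ref{lem:isolate}, and consider the $M$ with $|Z_x|\le M<2|Z_x|$. With probability at least $1/2$, the part of $x$ contains no other point of $Z_x$, and then $x$ survives. So with probability at least $0.99$, every $x$ has score at least $1/(2|Z_x|)\gtrsim\sens(x)/T^z$. Lemma~\ref{lem:sampling} then applies to the distribution proportional to the scores, with
\[
  \Gamma\lesssim T^zD^k\log^2n=(2k)^{O(k^2)}d^{O(k)}\log^2n .
\]
As before, we output $X$ itself if the sample size would exceed $n$.
\end{proof}

\subsection{Dynamic Streams}\label{sec:stream}

For isotropic kernels, the filter can be replaced by randomly shifted grids and hashing, which are standard tools for dynamic geometric streams~\cite{Ind04,BFLSY17}. We also use $\ell_0$-samplers~\cite{JST11}. Over a universe of size $U$, such a sampler supports insertions and deletions with $\polylog(U/\eta)$ space and update time. Its output is within total variation distance $\eta$ of a uniform element of the current set.

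\begin{proof}[Proof of Theorem~\ref{thm:stream}]
For each power of two $g\le\Delta$, repeat the following $O(d\log\Delta)$ times. Shift the grid of side $g$ by a uniform vector in $\{0,\dots,g-1\}^d$, and hash its cells pairwise independently into $4k$ buckets. There are $G=O(kd\log^2\Delta)$ buckets in total. For each bucket, maintain the number of points in it and $m$ independent $\ell_0$-samplers with $\eta=1/(100m)$, where $m$ is set below.

Let $\calK$ be the family of isotropic kernels and $T:=8kd^2$. Fix $x\in X$ and take $Z_x$ from Lemma~\ref{lem:isolate}. We claim that for some $g$, each repetition has probability at least $1/2$ of putting $x$ in a bucket that contains no point of $X\setminus Z_x$.

This is trivial if $Z_x=X$. Otherwise let $r:=\dist(x,X\setminus Z_x)$, so that each group has diameter less than $r/T$. Let $g$ be the largest power of two that is at most $\max\{1,r/\sqrt d\}$. Integer points in one cell are at distance at most $(g-1)\sqrt d<r$, so the cell of $x$ meets no group. The probability that some group meets two cells is at most $kd\,(r/T)/g\le2kd^{3/2}/T\le1/4$. If none does, the hash separates the cell of $x$ from the at most $k$ cells of the groups with probability at least $3/4$. This proves the claim. By a union bound, with probability at least $0.99$ every $x$ lies in a bucket with at most $|Z_x|$ points.

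Let $p$ be the distribution that picks a uniform nonempty bucket and then a uniform point in it. Then $p(x)\ge1/(G|Z_x|)\ge\sens(x)/\Gamma$, where $\Gamma:=2G(2T+2)^z$. Choose $m$ as in Lemma~\ref{lem:sampling}, using $n\le\Delta^d$. At the end of the stream, the $s$-th sample picks its bucket and uses the $s$-th sampler of that bucket. The value $p(x_s)$ is computed exactly from the counters. The total failure probability is at most $0.03$, and the space and update time are $\poly(k\epsilon^{-1}d\log\Delta)$.
\end{proof}

\subsection{Limits of Kernel-Oblivious Coresets}

\begin{theorem}\label{thm:limits}
Let $0<\epsilon<1$. In each of the following cases there is a set $X\subseteq\{0,1\}^d$ of the stated size, such that every $\epsilon$-coreset contains all of $X$.
\begin{enumerate}
\item For elliptical Gaussian kernels and any $k<d$, the size is $\binom dk$.
\item For translation-invariant kernels, $k=3$ and large $d$, the size is $\exp(\Omega(\log^2d/\log\log d))$.
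\end{enumerate}
\end{theorem}

\begin{proof}
For each $u\in X$ we give a query in which $u$ is the only point of positive cost.

For the first item, let $X$ consist of the vectors with exactly $k$ ones, and use the kernel $\exp(-\langle u,x-y\rangle^2)$. Two points have the same image if and only if they have the same inner product with $u$. This inner product is $k$ for $u$ itself, and lies in $\{0,\dots,k-1\}$ for the other points. Place the centers at the images of the other points.

For the second item we use a theorem of Grolmusz~\cite{Gro00}, in the form stated in~\cite{Efr12}. It gives $\exp(\Omega(\log^2d/\log\log d))$ subsets of $\{1,\dots,d\}$ whose sizes are divisible by $6$, and whose pairwise intersections have sizes $1$, $3$ or $4$ modulo $6$. Let $X$ be their indicator vectors. The kernel $\cos(\pi\langle u,x-y\rangle/3)$ has the feature map $x\mapsto\omega^{\langle u,x\rangle}\in\mathbb C\cong\R^2$, where $\omega=e^{i\pi/3}$. It sends $u$ to $1$, and every other point of $X$ to one of the three centers $\omega,\omega^3,\omega^4$.
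\end{proof}

\begin{thebibliography}{TWZBF22}
\small

\bibitem[ABS91]{ABS91} N.~Alon, L.~Babai, and H.~Suzuki. Multilinear polynomials and Frankl--Ray-Chaudhuri--Wilson type intersection theorems. \emph{J. Combin. Theory Ser. A}, 1991.

\bibitem[BFLSY17]{BFLSY17} V.~Braverman, G.~Frahling, H.~Lang, C.~Sohler, and L.~F. Yang. Clustering high dimensional dynamic data streams. In \emph{ICML}, 2017.

\bibitem[BJKW19]{BJKW19} V.~Braverman, S.~H.-C. Jiang, R.~Krauthgamer, and X.~Wu. Coresets for ordered weighted clustering. In \emph{ICML}, 2019.

\bibitem[BLL18]{BLL18} O.~Bachem, M.~Lucic, and S.~Lattanzi. One-shot coresets: The case of $k$-clustering. In \emph{AISTATS}, 2018.

\bibitem[CK26]{CK26} A.~Carmel and R.~Krauthgamer. Coresets for $k$-means: When does uniform sampling suffice? arXiv:2610.31491, 2026.

\bibitem[CLSS22]{CLSS22} V.~Cohen-Addad, K.~G. Larsen, D.~Saulpic, and C.~Schwiegelshohn. Towards optimal lower bounds for $k$-median and $k$-means coresets. In \emph{STOC}, 2022.

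\bibitem[CLSSS22]{CLSSS22} V.~Cohen-Addad, K.~G. Larsen, D.~Saulpic, C.~Schwiegelshohn, and O.~A. Sheikh-Omar. Improved coresets for Euclidean $k$-means. In \emph{NeurIPS}, 2022.

\bibitem[CP17]{CP17} D.~Chen and J.~M. Phillips. Relative error embeddings of the Gaussian kernel distance. In \emph{ALT}, 2017.

\bibitem[Efr12]{Efr12} K.~Efremenko. 3-query locally decodable codes of subexponential length. \emph{SIAM J. Comput.}, 2012.

\bibitem[FT87]{FT87} A.~Frank and \'E.~Tardos. An application of simultaneous Diophantine approximation in combinatorial optimization. \emph{Combinatorica}, 1987.

\bibitem[Gro00]{Gro00} V.~Grolmusz. Superpolynomial size set-systems with restricted intersections mod 6 and explicit Ramsey graphs. \emph{Combinatorica}, 2000.

\bibitem[GRS24]{GRS24} S.~Galhotra, R.~Raychaudhury, and S.~Sintos. $k$-clustering with comparison and distance oracles. \emph{Proc. ACM Manag. Data}, 2024.

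\bibitem[Har04]{Har04} S.~Har-Peled. No coreset, no cry. In \emph{FSTTCS}, 2004.

\bibitem[HHLX26]{HHLX26} J.~Hu, L.~Huang, J.~Li, and B.~Xu. Tight coreset bounds for $(k,z)$-clustering in Euclidean and doubling metrics. arXiv:2610.34373, 2026.

\bibitem[HLW24]{HLW24} L.~Huang, J.~Li, and X.~Wu. On optimal coreset construction for Euclidean $(k,z)$-clustering. In \emph{STOC}, 2024.

\bibitem[Ind04]{Ind04} P.~Indyk. Algorithms for dynamic geometric problems over data streams. In \emph{STOC}, 2004.

\bibitem[JKLZ24]{JKLZ} S.~H.-C. Jiang, R.~Krauthgamer, J.~Lou, and Y.~Zhang. Coresets for kernel clustering. \emph{Machine Learning}, 2024. arXiv:2110.02898.

\bibitem[JST11]{JST11} H.~Jowhari, M.~Sa\u{g}lam, and G.~Tardos. Tight bounds for $L_p$ samplers, finding duplicates in streams, and related problems. In \emph{PODS}, 2011.

\bibitem[LS10]{LS10} M.~Langberg and L.~J. Schulman. Universal $\epsilon$-approximators for integrals. In \emph{SODA}, 2010.

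\bibitem[LT91]{LT91} M.~Ledoux and M.~Talagrand. \emph{Probability in Banach Spaces}. Springer, 1991.

\bibitem[MM17]{MM17} C.~Musco and C.~Musco. Recursive sampling for the Nystr\"om method. In \emph{NIPS}, 2017.

\bibitem[MP04]{MP04} R.~R. Mettu and C.~G. Plaxton. Optimal time bounds for approximate clustering. \emph{Machine Learning}, 2004.

\bibitem[RR07]{RR07} A.~Rahimi and B.~Recht. Random features for large-scale kernel machines. In \emph{NIPS}, 2007.

\bibitem[Sch38]{Sch38} I.~J. Schoenberg. Metric spaces and positive definite functions. \emph{Trans. Amer. Math. Soc.}, 1938.

\bibitem[TWZBF22]{TWZBF22} M.~Tukan, X.~Wu, S.~Zhou, V.~Braverman, and D.~Feldman. New coresets for projective clustering and applications. In \emph{AISTATS}, 2022.

\bibitem[VX12]{VX12} K.~Varadarajan and X.~Xiao. A near-linear algorithm for projective clustering integer points. In \emph{SODA}, 2012.

\bibitem[Zha02]{Zha02} T.~Zhang. Covering number bounds of certain regularized linear function classes. \emph{J. Mach. Learn. Res.}, 2002.

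\end{thebibliography}

\end{document}
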